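# Recovering a convex function from the distances between its subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous convex function $f$, put $D_f(x,y)=\operatorname{dist}(\partial f(x),\partial f(y))$. On an open convex subset of a Banach space, the local inequality $D_g\le D_f$ is shown to imply that $f-g$ is convex. Hence $D_f$ determines $f$ up to an affine function; this can fail in incomplete spaces. On Euclidean $\mathbf R^n$, if $|D_f-D_g|\le\varepsilon$ and one of the two functions is differentiable, then $f-g$ is, up to a linear function, Lipschitz with constant $C(n\log 2n)^{3/4}\varepsilon$. If the functions are also Lipschitz, a one-point form of this estimate holds with constant $C(n\log 2n)^{1/2}\varepsilon$, which is optimal up to the logarithm.

*Keywords:* convex analysis, distance between subdifferentials, determination of convex functions, stability

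*Classification:* Primary 26B25, 52A41; Secondary 49J52, 39B82

Consider a continuous convex function $f$ on an open convex subset $U$ of a real normed space $X$. For $x,y\in U$ put
$$\lambda_f(x)=\operatorname{dist}\bigl(0,\partial f(x)\bigr),\qquad D_f(x,y)=\inf\{\|x^*-y^*\| \mid x^*\in\partial f(x),\ y^*\in\partial f(y)\}.$$
The number $\lambda_f(x)$ is called the *slope* of $f$ at $x$. It is well known that
$$\lambda_f(x)=\sup_{\|v\|\le1}\bigl(-f'_+(x,v)\bigr),\tag{1}$$
where $f'_+$ denotes the one-sided directional derivative.

Veselý [10] expressed distances between subdifferentials without reference to the dual. By his reflection argument, $D_f(x,y)$ is the slope at $0$ of $z\mapsto f(x-z)+f(y+z)$. So, if the closed balls $B(x,r)$ and $B(y,r)$ lie in $U$, then (1) gives the following variant of his formula:
$$D_f(x,y)=\sup_{t\in(0,r]\cap\mathbf Q}\ \sup_{\|z\|\le t}\frac{f(x)+f(y)-f(x-z)-f(y+z)}{t}.\tag{2}$$

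We ask the inverse question: does $D_f$ determine $f$ up to an affine function, and how stably?

The closest earlier results concern slopes. A continuous convex function that is defined on the whole space and bounded below is determined by its slope up to a constant. This was proved in [1] for $C^2$ functions on Hilbert spaces, in [6] without smoothness, and in [9] for Banach spaces. For functions on a whole Banach space with a common point of Gâteaux differentiability, it answers the first half of our question at once. Theorem 1 needs no such point, and it assumes only a local inequality between $D_f$ and $D_g$.

Our main result is the stability estimate in Theorem 2. Daniilidis and Drusvyatskiy [3] proved that slopes determine convex functions on $\mathbf R^n$ stably when minimizers exist. Their constant is the maximal length of a gradient curve, for which they quote a bound of order $n^{n/2+1}$. Their argument also applies to $D_f$ (Lemma 2). When one of the functions is differentiable, we use the two-point information to replace this constant by $C(n\log2n)^{3/4}$. Example 2 shows that it cannot be smaller than $\sqrt n/10$.

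We first need a local comparison principle for slopes. Ekeland's principle was applied to questions of this kind in [4].

**Lemma 1.** *Let $f,g\ge0$ be continuous convex functions on an open convex set containing the ball $B=B(0,R)$ of a Banach space. Suppose that $f(0)=g(0)=0$ and $\lambda_g\le\lambda_f$ on $B$. Then*
$$f(x)\ge\Bigl(1-\frac{\|x\|}R\Bigr)g(x)\quad\text{for all }x\in B.$$

Proof: Otherwise $f(x_0)<\theta(1-\|x_0\|/R)g(x_0)$ for some $x_0\in B$ and $\theta\in(0,1)$. Put $c=\theta g(x_0)-f(x_0)$ and $b=\|x_0\|(f(x_0)+c)$. Then $0\le b<cR$. The closed set
$$S=\{x\in B\mid f(x)+c\le\theta g(x),\ \ \|x\|(f(x)+c)\le b\}$$
contains $x_0$, does not contain $0$, and lies in the interior of $B$. Ekeland's principle gives $z\in S$ with $f(x)\ge f(z)-\frac cR\|x-z\|$ for all $x\in S$. Since $g(0)=0$,
$$\theta\lambda_f(z)\ge\theta\lambda_g(z)\ge\frac{\theta g(z)}{\|z\|}\ge\frac{f(z)+c}{\|z\|}>\frac cR .$$
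By (1) there is $v$ with $\|v\|\le1$ and $f'_+(z,v)<-\theta\lambda_f(z)$, while $g'_+(z,v)\ge-\lambda_f(z)$. Thus both $f-\theta g$ and $\|\cdot\|(f+c)$ have a negative derivative at $z$ in the direction $v$. For small $t>0$ we obtain $z+tv\in S$ and $f(z+tv)<f(z)-ct/R$, a contradiction. □

**Theorem 1.** *Let $f,g$ be continuous convex functions on an open convex subset $U$ of a Banach space $X$. Suppose that each point of $U$ has a neighborhood $W$ such that $D_g\le D_f$ on $W\times W$. Then $f-g$ is convex.*

Proof: (a) Let $X$ be separable. Fix $\theta\in(0,1)$ and $a\in U$. Choose $R>0$ so that $f,g$ are Lipschitz on $B(a,2R)\subset U$ and $D_g\le D_f$ for pairs of points of this ball. Let $V$ be the open ball with center $a$ and radius $(1-\theta)R/2$.

By Mazur's theorem, the points $y$ at which both functions are Gâteaux differentiable are dense in $V$. For such a point put
$$f_y(z)=f(y+z)-f(y)-\langle z,f'(y)\rangle,$$
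and define $g_y$ similarly. The slopes of these functions at $z$ are $D_f(y+z,y)$ and $D_g(y+z,y)$. Lemma 1 gives $f_y(x-y)\ge\theta g_y(x-y)$ for $x\in V$.

This says that, on $V$, the function $f-\theta g$ majorizes its affine tangent at $y$. These tangents are equi-Lipschitz, so $f-\theta g$ is their supremum on $V$. Hence $f-\theta g$ is locally convex, and therefore convex on $U$. Let $\theta\to1$.

(b) Let $X$ be arbitrary. Convexity is a local property, so we may suppose that $f$ is Lipschitz on $B(0,2r)\subset U$ and that $D_g\le D_f$ on $V\times V$, where $V$ is the interior of $B(0,r)$. We prove convexity on $V$. For a subspace $Y$, points $x,y\in V$ and rational $t\in(0,r]$, put
$$m_Y(x,y,t)=\inf\{f(x-z)+f(y+z)\mid z\in Y,\ \|z\|\le t\}.$$
This function is Lipschitz in $(x,y)$.

Let $Y_1$ be the span of two given points of $V$. By adding countably many vectors at each step, we find closed separable subspaces $Y_1\subset Y_2\subset\cdots$ such that $m_{Y_{k+1}}=m_X$ for all rational $t$ and all $(x,y)$ in a countable dense subset of $(Y_k\cap V)^2$. Let $Y$ be the closure of their union. By continuity, $m_Y=m_X$ whenever $x,y\in Y\cap V$. Now (2) yields
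$$D_{g|_Y}\le D_g\le D_f=D_{f|_Y}\quad\text{on }(Y\cap V)^2 .$$
By (a), $f-g$ is convex on $Y\cap V$, and this set contains the two given points. □

**Corollary 1.** *Two continuous convex functions on an open convex subset of a Banach space satisfy $D_f=D_g$ if and only if $f-g$ is affine.*

Proof: If $D_f=D_g$, then both $f-g$ and $g-f$ are convex. The converse is obvious. □

For quadratic forms on a Hilbert space, Theorem 1 reduces to the Löwner–Heinz implication $B^2\le A^2\Rightarrow B\le A$ for positive operators. Although (2) holds in every normed space, completeness cannot be omitted from Corollary 1.

**Example 1.** Let $X$ be the dense subspace of $\ell_1$ consisting of those $x$ for which $(2^ix_i)$ is periodic. Put $f(x)=\sum_{i\ge1}|x_i|$ and $g(x)=\sum_{i\ge2}|x_i|$. Their subdifferentials are products of intervals in $X^*=\ell_\infty$. For $x,y\in X$, the set $\{i\mid x_iy_i<0\}$ is either empty or infinite. Both $D_f(x,y)$ and $D_g(x,y)$ equal $0$ in the first case and $2$ in the second. However, $f-g$ is not affine.

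From now on we work in $\mathbf R^n$ with the Euclidean norm $|\cdot|$, and $C$ denotes absolute constants. We recall some standard facts (see [2], [7]).

If $w:\mathbf R^n\to\mathbf R$ is convex and $\gamma$ is a Lipschitz curve, then $(w\circ\gamma)'(t)=\langle p,\gamma'(t)\rangle$ for almost every $t$ and all $p\in\partial w(\gamma(t))$. The closure $K$ of the range of $\partial w$ is convex, and its relative interior is contained in that range.

Suppose that $w\ge0=w(0)$, and let $S_t$ be the gradient flow of $w$. The curve $\gamma(t)=S_tx$ is Lipschitz, $-\gamma'(t)$ is almost everywhere the shortest element of $\partial w(\gamma(t))$, and $\lambda_w\circ\gamma$ is nonincreasing. Since $w(\gamma)\le\langle-\gamma',\gamma\rangle$, we have
$$\int_0^ts|\gamma'(s)|^2\,ds=\int_0^t\bigl(w(\gamma(s))-w(\gamma(t))\bigr)\,ds\le\tfrac12\bigl(|x|^2-|S_tx|^2\bigr).\tag{3}$$

Let $P_t=(I+t\partial w)^{-1}$. Then $P_tx$ is continuous in $t\ge0$, both $P_t$ and $I-P_t$ are firmly nonexpansive, and
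$$|x-P_tx|\le t\lambda_w(x),\qquad|P_tx|^2+|x-P_tx|^2\le|x|^2.\tag{4}$$
Consequently, for $t>0$, each of the points $x'=S_tx$ and $x'=P_tx$ satisfies
$$x-x'\in tK,\qquad|x'|\le|x|,\qquad\lambda_w(x')\le\min\{\lambda_w(x),|x|/t\}.\tag{5}$$

Finally, the whole curve $t\mapsto S_tx$ has length at most $\kappa_n|x|$, where $\kappa_n$ depends only on $n$ ([5]; see [3, Proposition 2.2]). The proof of the next lemma is the argument of [3]. We shall use only the finiteness of the resulting constant.

**Lemma 2.** *If $f,g:\mathbf R^n\to\mathbf R$ are convex and $|D_f-D_g|\le\varepsilon$, then $g-f$ is, up to a linear function, Lipschitz with constant $2(\kappa_n+1)\varepsilon$.*

Proof: Put $h=g-f$, and let $y$ be a point at which $f$ and $g$ are differentiable. Translate $y$ to $0$ and subtract the tangents there from $f$ and $g$. Then $f,g\ge0$ and $|\lambda_f-\lambda_g|\le\varepsilon$.

The gradient curve $\gamma$ of $f$ starting at $x$ converges to a point $z$ with $f(z)=0$ and $|z|\le|x|$. Along it,
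$$(h\circ\gamma)'\ge\lambda_f^2-\lambda_f\lambda_g\ge-\varepsilon|\gamma'|.$$
Moreover $h(z)=g(z)\le\lambda_g(z)|z|\le\varepsilon|x|$. Thus $h(x)\le(\kappa_n+1)\varepsilon|x|$. Exchanging $f$ and $g$ and undoing the normalization, we get
$$|h(x)-h(y)-\langle\nabla h(y),x-y\rangle|\le(\kappa_n+1)\varepsilon|x-y|.$$
Apply this at two points $y,y'$ and let $x\to\infty$ in the direction $\nabla h(y)-\nabla h(y')$. It follows that $|\nabla h(y)-\nabla h(y')|\le2(\kappa_n+1)\varepsilon$ for almost all $y,y'$, which proves the assertion. □

The following determinant estimate is familiar from learning theory, where it is used to bound the eluder dimension of linear functions (cf. [8]).

**Lemma 3.** *Let $\alpha,\sigma,L>0$. Suppose that $y_j,u_j\in\mathbf R^n$, $1\le j\le m$, satisfy*
$$\sum_j|y_j|^2\le1,\qquad|u_j|\le L,\qquad\langle u_j,y_j\rangle\ge\alpha,\qquad\sum_{i<j}\langle u_j,y_i\rangle^2\le\sigma^2 .$$
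*Then $\bigl(1+\alpha^2/(2\sigma^2)\bigr)^m\le(1+L^2/\sigma^2)^n$.*

Proof: Put $A_j=(\sigma/L)^2I+\sum_{i\le j}y_i\otimes y_i$. Then $\langle A_{j-1}u_j,u_j\rangle\le2\sigma^2$, so the Cauchy–Schwarz inequality gives
$$\frac{\det A_j}{\det A_{j-1}}=1+\langle A_{j-1}^{-1}y_j,y_j\rangle\ge1+\frac{\alpha^2}{2\sigma^2}.$$
Multiply these inequalities, and note that the eigenvalues of $A_m$ are at most $(\sigma/L)^2+1$. □

The next lemma is the main step. It will be applied to $w=f+g$ and $h=g-f$. We descend along $w$ by alternating pieces of gradient flow, which change $h$ little, with resolvent steps, each of which lowers $h$ by a prescribed amount. Each resolvent step will be detected by a linear functional that is small on the earlier ones. Lemma 3 then limits the number of steps.

**Lemma 4.** *Let $M\ge100n$, let $w:\mathbf R^n\to\mathbf R$ be convex, and let $h:\mathbf R^n\to\mathbf R$ be $M$-Lipschitz. Suppose that a vector $v(x,p)$ of norm at most $M$ is assigned to each $x$ and each $p\in\partial w(x)$, in such a way that:*

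(A) *$w(0)=0$, $|h|\le w$ and $v(0,0)=0$;*

(B) *for every Lipschitz curve $\gamma$, $(h\circ\gamma)'(t)=\langle v(\gamma(t),p),\gamma'(t)\rangle$ for almost every $t$ and all $p\in\partial w(\gamma(t))$;*

(C) *$|\langle v(x,p)-v(x',p'),p-p'\rangle|\le|p-p'|+M$ whenever $p\in\partial w(x)$, $p'\in\partial w(x')$.*

*Let $N\le M^2$ be a positive integer, $\Delta>0$ and $\delta=M^{-4}$. Suppose that some unit vector $x_0$ satisfies*
$$h(x_0)>N\Delta+2+2\sqrt{12N\log M}+2\sqrt M.\tag{6}$$
*Then there are $y_j,u_j\in\mathbf R^n$, $1\le j\le N$, such that*
$$\sum_j|y_j|^2\le1,\qquad|u_j|\le2M,\qquad\langle u_j,y_j\rangle\ge\Delta-2|y_j|-N^{-1/2},\tag{7}$$
$$|\langle u_j,y_i\rangle|\le4|y_i|+\delta\quad(i<j),\qquad\sum_{i<j}|\langle u_j,y_i\rangle|\le9.\tag{8}$$
*If the closure $K$ of the range of $\partial w$ satisfies $-K\subset nK$, then also $|\langle u_j,y_i\rangle|\le n\delta$ for $i<j$.*

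Proof: Write $\lambda=\lambda_w$ and $Q=M^{12}$.

(a) We first estimate the change of $h$ along the flow. By (B), and by (C) with $(x',p')=(0,0)$, a gradient curve of $w$ satisfies $|(h\circ\gamma)'|\le|\gamma'|+M$. Let $0<s\le t$. Use $|\gamma'|\le\lambda(x)$ on $[0,s]$, and (3) together with the Cauchy–Schwarz inequality on $[s,t]$. This gives
$$|h(x)-h(S_tx)|\le s\lambda(x)+\Bigl(\tfrac12\log\tfrac ts\cdot\bigl(|x|^2-|S_tx|^2\bigr)\Bigr)^{1/2}+Mt.\tag{9}$$
If $|x|\le1$ and $x'$ is $S_tx$ or $P_tx$, then (A) and (5) imply
$$|h(x')|\le w(x')\le\lambda(x')|x'|\le1/t.\tag{10}$$
Taking $s=Q^{-2}$ and $t=M^{-1/2}$ in (9) and (10), we obtain
$$|h(x)|\le E:=1+\sqrt{\log Q}+2\sqrt M\qquad\text{if }|x|\le1\text{ and }\lambda(x)\le Q^2.\tag{11}$$

(b) We construct points $x_0,z_1,x_1,\dots,z_N,x_N$ with $h(x_j)=h(z_j)-\Delta>E$. Each point will be the image of the preceding one under some $S_t$ or $P_t$. By (5), the norm and the slope are then nonincreasing along the sequence. Note that $h(x_0)>E$ by (6).

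Suppose that $x_{j-1}$ has been found. By (11), $\lambda_j:=\lambda(x_{j-1})>Q^2$. Put
$$z_j=S_{Q/\lambda_j}\,x_{j-1}.$$
Formula (9) with $s=1/(Q\lambda_j)$ gives
$$|h(x_{j-1})-h(z_j)|\le\frac{2M}Q+\Bigl(\log Q\cdot\bigl(|x_{j-1}|^2-|z_j|^2\bigr)\Bigr)^{1/2}.$$
By the Cauchy–Schwarz inequality, these bounds for the indices $1,\dots,j$ add up to at most $1+\sqrt{N\log Q}$. Hence (6) yields
$$h(z_j)\ge h(x_0)-(j-1)\Delta-1-\sqrt{N\log Q}>E+\Delta .$$
By (10), the continuous function $t\mapsto h(P_tz_j)$ tends to $0$ as $t\to\infty$. So we can choose $t>0$ such that $x_j=P_tz_j$ satisfies $h(x_j)=h(z_j)-\Delta$. This completes the construction.

Put $y_j=z_j-x_j$. By (4), $\sum_j|y_j|^2\le1$. Call the vectors $x_{i-1}-z_i$ and $y_i$, for $i<j$, the *steps preceding $j$*. The endpoint of each of them has slope at least $\lambda_j$, so its parameter $t$ is at most $1/\lambda_j$ by (5). Since $K$ is convex and contains $0$,
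$$\text{all steps preceding }j\text{ belong to }\lambda_j^{-1}K.\tag{12}$$

(c) Fix $j$. We claim that there are $x$ and $p\in\partial w(x)$ such that $v=v(x,p)$ satisfies
$$|p|\le\lambda_jM^{-6},\qquad\langle v,y_j\rangle\ge\Delta-N^{-1/2}.\tag{13}$$
Put $\tau=M^6/\lambda_j$ and, for $t\in[0,1]$,
$$\gamma(t)=P_\tau(x_j+ty_j),\qquad e(t)=x_j+ty_j-\gamma(t),\qquad p(t)=e(t)/\tau .$$
Then $p(t)\in\partial w(\gamma(t))$, and $|p(t)|\le1/\tau$ by (4). Since $\lambda(x_j)\le\lambda(z_j)\le\lambda_j/Q$, formula (4) also gives $|e(0)|,|e(1)|\le M^{-6}$.

Firm nonexpansiveness of $I-P_\tau$ implies $|e'|^2\le\langle e',y_j\rangle$ almost everywhere. Therefore
$$\int_0^1|e'|\le\langle e(1)-e(0),y_j\rangle^{1/2}\le2M^{-3}.$$
By (B), for almost every $t$,
$$\langle v(\gamma(t),p(t)),y_j\rangle\ge(h\circ\gamma)'(t)-M|e'(t)|.$$
The integral of the right-hand side over $[0,1]$ is at least $\Delta-2M^{-5}-2M^{-2}>\Delta-N^{-1/2}$. Thus (13) holds for some $t$.

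(d) Let $p,v$ be as in (13). Take any $p'\in\partial w(x')$ and put $v'=v(x',p')$. Applying (C) to each term on the right of the identity
$$\langle v,p'\rangle+\langle v',p\rangle=\langle v,p\rangle+\langle v',p'\rangle-\langle v-v',p-p'\rangle ,$$
we get
$$|\langle v,p'\rangle|\le2|p'|+(M+2)|p|+3M\le2|p'|+\delta\lambda_j .$$
The last inequality uses (13) and $\lambda_j>Q^2$. Hence $|\langle v,d\rangle|\le2|d|+\delta$ for all $d\in\lambda_j^{-1}K$.

In particular, $\max_{|\beta|\le2}\langle v-\beta,d\rangle\ge-\delta$ for every $d$ in this convex set. Since the ball is compact, the minimax theorem provides a single $\beta$ with $|\beta|\le2$ that works for all $d$. The vector $u_j=v-\beta$ then satisfies
$$-\delta\le\langle u_j,d\rangle\le4|d|+\delta\qquad\text{for all }d\in\lambda_j^{-1}K.\tag{14}$$
Now (7) follows from (13), and the first part of (8) follows from (12) and (14).

There are at most $2N$ steps preceding $j$, and their sum $x_0-x_{j-1}$ has norm at most $2$. By (12), this sum divided by $2N$ lies in $\lambda_j^{-1}K$. Summing over these steps $d$ and using (14), we obtain
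$$\sum_d|\langle u_j,d\rangle|\le\sum_d\bigl(\langle u_j,d\rangle+2\delta\bigr)\le8+6N\delta\le9 .$$
This proves (8). Finally, if $-K\subset nK$, then (14) applies to both $y_i$ and $-y_i/n$ for $i<j$. Hence $|\langle u_j,y_i\rangle|\le n\delta$. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f,g$ be real-valued convex functions on Euclidean $\mathbf R^n$, let $f$ be differentiable, and suppose that*
$$|D_f(x,y)-D_g(x,y)|\le\varepsilon\quad\text{for all }x,y\in\mathbf R^n .$$

(i) *For some linear function $\ell$, the function $g-f-\ell$ is Lipschitz with constant $C(n\log2n)^{3/4}\varepsilon$.*

(ii) *If $f$ is also Lipschitz, then there are a point $\bar x$ and an affine function $\ell$ such that*
$$|g(x)-f(x)-\ell(x)|\le C(n\log2n)^{1/2}\varepsilon\,|x-\bar x|\quad\text{for all }x\in\mathbf R^n.$$

Proof: (a) By Corollary 1 and homogeneity we may take $\varepsilon=1/3$. The set $\partial g(x)$ is the convex hull of the limits of $\nabla g(x_k)$, where $x_k\to x$ through points of differentiability [7, Theorem 25.6]. Since $\nabla f$ is continuous, the hypothesis gives $\operatorname{diam}\partial g(x)\le1/3$. Therefore
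$$\bigl|\,|q-q'|-|\nabla f(x)-\nabla f(x')|\,\bigr|\le1\qquad\text{for }q\in\partial g(x),\ q'\in\partial g(x').\tag{15}$$
Let $M_0$ be the diameter of the set of all vectors $q-\nabla f(x)$ with $x\in\mathbf R^n$ and $q\in\partial g(x)$. These vectors lie in the closed convex hull of the gradients of $g-f$, so $M_0<\infty$ by Lemma 2. Put $M=\max\{M_0,100n\}$.

Fix any $\bar x$ and any $\bar q\in\partial g(\bar x)$. After a translation and subtraction of affine functions from $f$ and $g$, we have $\bar x=0$, $f(0)=g(0)=0$ and $\nabla f(0)=\bar q=0$. This changes neither (15) nor $M_0$. Put
$$w=f+g,\qquad h=g-f,\qquad v(x,p)=p-2\nabla f(x).$$
Thus $p=q+\nabla f(x)$ and $v=q-\nabla f(x)$ for some $q\in\partial g(x)$. It follows that $|v|\le M_0$ and that $h$ is $M_0$-Lipschitz.

Condition (A) holds because $f,g\ge0$, and (B) is the chain rule. To check (C), put $a=q-q'$ and $b=\nabla f(x)-\nabla f(x')$. By (15),
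$$|\langle v-v',p-p'\rangle|=\bigl||a|^2-|b|^2\bigr|\le|a|+|b|\le|a+b|+|a-b|\le|p-p'|+M.$$

These properties and the set $K$ are preserved when $(h,v)$ is replaced by $(-h,-v)$. They are also preserved when $w(x),h(x),v(x,p)$ are replaced by $w(Rx)/R$, $h(Rx)/R$, $v(Rx,p)$ with $R>0$. So, whenever the conclusion of Lemma 4 is impossible for given $N$ and $\Delta$, we have
$$|h(x)|\le A|x|\quad\text{for all }x,\qquad A=N\Delta+2+2\sqrt{12N\log M}+2\sqrt M.\tag{16}$$

When applying Lemma 3 to the vectors from Lemma 4, we keep only the indices with $|y_j|\le2N^{-1/2}$. By (7) there are $m\ge3N/4$ of them, and they satisfy $\langle u_j,y_j\rangle\ge\Delta-5N^{-1/2}$.

(b) Take $N=\lceil5n\log M\rceil\le M^2$ and $\Delta=23N^{-1/4}$, and suppose that the conclusion of Lemma 4 holds. For the indices kept, (8) gives
$$\sum_{i<j}\langle u_j,y_i\rangle^2\le9\,(8N^{-1/2}+\delta)\le81N^{-1/2}.$$
Lemma 3, with $\sigma=9N^{-1/4}$, $\alpha=2\sigma$ and $L=2M$, yields
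$$M^{4n}\le3^{3N/4}\le\bigl(1+4M^2\sqrt N/81\bigr)^n\le M^{3n},$$
which is absurd. Hence (16) holds, with
$$A\le C\bigl((n\log M)^{3/4}+\sqrt n\log M+\sqrt M\bigr).$$

In terms of the original functions, this means that for all $x$, $\bar x$ and $\bar q\in\partial g(\bar x)$,
$$|(g-f)(x)-(g-f)(\bar x)-\langle\bar q-\nabla f(\bar x),x-\bar x\rangle|\le A|x-\bar x|.$$
Comparing two choices of $(\bar x,\bar q)$ as $x\to\infty$, as in Lemma 2, we get $M_0\le2A$.

If $M=M_0$, then $n\le M$ implies $M\le CM^{3/4}\log M$, so $M$ is bounded by an absolute constant. Otherwise $M=100n$. In both cases $M\le Cn$. Consequently
$$M_0\le2A\le C(n\log2n)^{3/4},$$
and (i) is proved.

(c) Let $f$ be Lipschitz. By (i), the closure $K$ of the range of $\partial(f+g)$ is compact. Its centroid, taken in its affine hull, lies in its relative interior. So the centroid equals $\nabla f(\bar x)+\bar q$ for some $\bar x$ and some $\bar q\in\partial g(\bar x)$. Normalize at this pair as in (a). Then $K$ has centroid $0$, and the classical Minkowski–Radon inequality gives $-K\subset nK$.

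Take $N=4n$ and $\Delta=6N^{-1/2}$. If the conclusion of Lemma 4 held, we would have
$$\sum_{i<j}\langle u_j,y_i\rangle^2\le Nn^2\delta^2\le M^{-4}.$$
Lemma 3, with $m\ge3n$, $\sigma=M^{-2}$, $\alpha=N^{-1/2}$ and $L=2M$, would give
$$M^{9n}\le(1+4M^6)^n\le M^{7n},$$
again a contradiction. Thus (16) holds. Since $M\le Cn$, now $A\le C(n\log2n)^{1/2}$, which proves (ii). □

**Example 2.** *In neither part of Theorem 2 can the coefficient of $\varepsilon$ be less than $\sqrt n/10$. Moreover, there are $C^1$ convex functions $f,g$ on $\ell_2$ such that $D_f-D_g$ is bounded but $f-g$ is not Lipschitz.*

Proof: Let $\psi$ be a convex $C^1$ function on $\mathbf R$ that vanishes on $[-1,1]$, with $|\psi'|\le1$ and $\psi(t)/|t|\to1$ as $t\to\pm\infty$. On $\mathbf R^n$ or on $\ell_2$ put
$$f(x)=\sum_{k\ge1}2^k\psi(x_k),\qquad g(x)=\sum_{k\ge1}(2^k+1)\psi(x_k).$$
The sums are locally finite, so $f$ and $g$ are convex and $C^1$. On $\mathbf R^n$ they are Lipschitz.

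Fix $x,y$, and put $s_k=\psi'(x_k)-\psi'(y_k)$ and $d=D_f(x,y)$. Then $d^2=\sum4^ks_k^2$, and hence
$$2^ks_k^2\le\min\{4\cdot2^k,\ 2^{-k}d^2\}.$$
Use the first bound when $2^k\le d/2$ and the second otherwise. This gives $\sum2^ks_k^2\le8d$. Therefore
$$0\le D_g(x,y)^2-d^2=\sum(2^{k+1}+1)s_k^2\le20d,$$
so that $0\le D_g-D_f\le10$.

On the other hand, let $e$ be the sum of the first $n$ coordinate vectors. Then $(g-f)(te)/|te|\to\sqrt n$ both as $t\to+\infty$ and as $t\to-\infty$. Subtracting an affine function cannot decrease both limits. Both assertions follow. □

The exact order of the best constant in Theorem 2(i), between $n^{1/2}$ and $(n\log2n)^{3/4}$, remains open. We also do not know whether a polynomial bound holds when neither function is differentiable; in that case we have only Lemma 2.
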